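# Estimation of the conditional tail dependence coefficient under pattern-avoiding contamination of arbitrary size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the conditional tail dependence coefficient from $n$ observations to which any number of outliers has been added, independently of these observations. We require that, near the covariate value of interest, the outlying responses avoid some fixed but unknown rank pattern. Perfectly dependent contamination on a fixed curve is an example. Under conditions on the copula density, the threshold and the bandwidths, we construct a rank-based estimator within $O_P\{(k\ln n)^{-1/2}\}$ of the Hill estimator that uses the clean data and the true margins, where $k$ is the expected number of joint exceedances. The contamination therefore has no first-order cost. If the outliers meet at most $Lm$ cells of every $m\times m$ grid, with $L\le\sqrt{\ln n}$, the difference is $O_P\{L(k\ln n)^{-1/2}\}$. For $L$ above an absolute constant, this order cannot be improved, even when the responses are independent.

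*AMS subject classifications:* primary 62G32; secondary 62G35, 05A05.

*Keywords:* Coefficient of tail dependence; Local estimation; Pattern avoidance; Robustness.

## 1. Introduction

Inference on joint extremes rests on few observations, so a small number of faulty records can decide its outcome. A standard summary of joint extremes is the coefficient of tail dependence of Ledford and Tawn [14]; see [9,13] for its estimation. Protecting such estimates against outliers is delicate, because the informative observations are themselves unusual [6].

Consider responses $Y^{(1)},Y^{(2)}$ with continuous distribution functions $F_j(\cdot|z)$ given a covariate $X=z\in\mathbb R^p$. Put $U^{(j)}=1-F_j(Y^{(j)}|X)$, and let $C(\cdot,\cdot|z)$ be the conditional distribution function of $(U^{(1)},U^{(2)})$. The conditional tail dependence coefficient is the number $\eta(z)\in(0,1]$ in
$$C(y,y|z)=K(z)\,y^{1/\eta(z)}\{1+O(y^{\tau})\},\qquad y\downarrow0,\tag{1}$$
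where $K(z)>0$ and $\tau>0$. We want to estimate $\eta(x)$ at a fixed point $x$.

Goegebeur, Guillou, Ho and Qin [12], following [10], estimate $\eta(x)$ by minimizing a density power divergence [4], which gives up some efficiency in exchange for robustness. Their limit theorems concern clean samples. Contamination is studied by simulation, with 5% or 10% of perfectly dependent outliers on the diagonal. The resulting mixture has tail dependence coefficient 1, whatever the clean law. An estimator that is consistent for the coefficient of the sampled law therefore cannot recover a clean coefficient below 1. This leaves open whether such outliers can be removed, and at what cost in precision.

We show that they can be removed at no first-order cost. The same is true under any restriction that forbids a single rank pattern among the outliers; perfect dependence is the case in which discordant pairs are forbidden. The results are as follows, under Assumptions $(\mathcal D)$ and $(\mathcal B)$ below and for outliers that are independent of the clean sample.

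* If the outlying responses near $x$ avoid a fixed pattern, our estimator is asymptotically equivalent to the Hill estimator based on the clean data and the true margins. The pattern and the margins are unknown, and the outliers may outnumber the clean data by any factor.
* If no pattern is forbidden, uniformly consistent estimation is impossible. There is thus no intermediate case.
* If the outliers meet at most $Lm$ cells of every $m\times m$ grid, the equivalence can be achieved when $L=o(\sqrt{\ln n})$. In general it cannot be achieved otherwise.

The link between patterns and grids is the theorem of Marcus and Tardos [16]. That theorem alone does not give the equivalence. Among $k$ uniform points, the largest subset avoiding a given pattern has size of order $\sqrt k$ [1], and deleting that many points causes an error as large as the sampling error. The outliers must instead be counted to within $o(\sqrt k)$, and our main step does this to within order $\sqrt{k/\ln n}$.

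The closest work on that step is on detecting an anomalous lattice path of constant strength in Gaussian noise. A gain of the square root of a logarithm is obtained there by Arias-Castro, Candès, Helgason and Zeitouni [2] for a known starting point, and by Chatterjee and Zeitouni [5] for an unknown one; see also [3] for curves in point clouds. Here we must estimate the mass of an arbitrary signal on a possibly disconnected set, against an unknown background. The recursions we use come from hierarchical pinning and polymer models [7,8,11], and we analyse the resulting test through the increasing convex order. Other forms of structured contamination have been studied in density estimation: smooth contamination in [15] and discrete contamination in [17].

The results are asymptotic, and we make no claim about finite-sample performance or computing time. They do not cover outliers chosen after seeing the clean data. The pattern must also be avoided by the pooled outlying responses near $x$, and not merely at each covariate value.

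Section 2 constructs the estimator when the margins are known, and Section 3 removes that assumption. Section 4 gives the lower bounds. Proofs are collected in the Appendix.

## 2. Case of known margins

The clean sample consists of $n$ independent copies of $(X,Y^{(1)},Y^{(2)})$. We observe its unlabelled union with a finite family $\mathcal O$ of points of $\mathbb R^p\times\mathbb R^2$. We treat $\mathcal O$ as non-random. Outliers that are independent of the clean sample are covered by conditioning.

A set in $\mathbb R^2$ *contains* a permutation $\pi$ of $\{1,\dots,r\}$ if it has $r$ points with strictly increasing first coordinates whose second coordinates are distinct and have ranks $\pi(1),\dots,\pi(r)$. Otherwise it *avoids* $\pi$.

A set is *$L$-thin* if, for every $m\ge1$ and every choice of at most $m$ disjoint intervals on each axis, it meets at most $Lm$ of the product rectangles. A monotone curve is 2-thin. Subsets of $L$-thin sets are $L$-thin, and thinness constants add under unions.

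The Marcus–Tardos theorem [16] states that for each $\pi$ there is $L_\pi<\infty$ with the following property. Every $m\times m$ zero–one matrix with more than $L_\pi m$ ones has $r$ ones, in distinct rows and columns, placed according to $\pi$. Applying this to the matrix of occupied rectangles gives
$$\text{every set that avoids }\pi\text{ is }L_\pi\text{-thin}.\tag{2}$$

Let $t=t_n$ be a tail probability and let $h=h_n\le c=c_n$ be bandwidths. The larger bandwidth will serve to estimate the margins, so in this section one may take $c=h$. Let $\mathfrak O_n(L)$ be the set of all $\mathcal O$ for which the responses of the outliers with $\|X-x\|\le c$ form an $L$-thin set. The number of outliers is unrestricted, and repeated points are allowed. Put
$$k=n\,\mathrm E\{1_{(\|X-x\|\le h)}C(t,t|X)\},\qquad n_c=n\Pr(\|X-x\|\le c),$$
$$\rho=\frac1{n_c}+\sup_{j,\,y,\,\|z-x\|\le c}|F_j(y|z)-F_j(y|x)|.$$
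Throughout, $z$ ranges over the support of $X$, $|\cdot|$ is the maximum norm on $\mathbb R^2$, and $\ell=\ln n$.

**Assumption $(\mathcal D)$.** There are $M>0$, $\gamma\in(0,1]$ and $t_0\in(0,1/4]$ such that, for $\|z-x\|\le c$, the copula $C(\cdot,\cdot|z)$ has a density $\varphi$ with
$$\varphi(u,v|z)\le M/\max\{u(1-u),\,v(1-v)\}.\tag{3}$$
Moreover, for $t\le t_0$, the function $q_{t,z}(w)=4t^2w_1w_2\,\varphi(tw_1^2,tw_2^2|z)/C(t,t|z)$ satisfies
$$q_{t,z}(w)\le M,\qquad |q_{t,z}(w)-q_{t,z}(w')|\le M(|w-w'|/|w|)^\gamma,\qquad w,w'\in(0,2)^2.\tag{4}$$

Bound (3) is familiar from the theory of empirical copulas [18]. Direct differentiation verifies $(\mathcal D)$ for the Farlie–Gumbel–Morgenstern, Gumbel and Clayton families, with parameters in compact subsets of the interiors of their ranges. These have $\eta=1/2$, $1/2<\eta<1$ and $\eta=1$, respectively.

**Assumption $(\mathcal B)$.** We have $t\to0$ and, for some $\xi>0$ and all large $n$, $k\ge n^\xi$ and $k\rho/t\le n^{-\xi}$.

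Suppose that $X$ has a positive continuous density, that $c\to0$, and that the margins are $\beta$-Hölder in the covariate. The last condition then holds if $nh^p\{c^\beta+(nc^p)^{-1}\}$ vanishes at a polynomial rate; compare condition (10) of [12]. The case without covariates is obtained by taking $X$ constant. The condition then reads $C(t,t)/t\le n^{-\xi}$, which can be met when $\eta<1$.

For a clean observation let $W=(\sqrt{U^{(1)}/t},\sqrt{U^{(2)}/t})$. A *test function* is a function $f(w)=g(|w|^{-2})1_{\mathcal R}(w)$, where $\mathcal R\subset[0,1)^2$ is an axis-parallel rectangle and $g$ is continuously differentiable on $[1,\infty)$ with $|g(y)|+y|g'(y)|=O\{(1+\ln y)^3\}$. Define the clean statistic
$$T_n(f)=\sum_{i=1}^n1_{(\|X_i-x\|\le h)}f(W_i).$$
With $g=1$ these statistics count joint exceedances. With $\mathcal R=[0,1)^2$ and $g(y)=y^s(\ln y)^j$, where $s\le0$ and $j\in\{0,1,2,3\}$, they are the basic statistics of [12] for the uniform kernel, up to normalization. Let $f_0$ and $f_1$ correspond to $s=0$ and $j=0,1$. Our benchmark is the Hill estimator
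$$\eta_n^\circ=T_n(f_1)/T_n(f_0),$$
which cannot be computed from the contaminated data.

The *defect* of a finite family of responses is the least number of members whose removal leaves an $\ell$-thin family. Put $S_j=1-F_j(\cdot|x)$, and attach to every observation, clean or not, the point
$$\widehat W=\Big(\sqrt{S_1(Y^{(1)})/t},\ \sqrt{S_2(Y^{(2)})/t}\Big).$$
Assign the observations independently and uniformly to three folds. The following steps use only observations with $\|X-x\|\le h$. Dyadic squares are half-open.

*Step 1: background.* For a square $A$, let $D(A)$ be the defect of the responses in fold 1 with $\widehat W\in A$, and put $\widehat k=D([0,1)^2)$. Let $1/m$, $b$ and $\epsilon$ be the largest powers of $1/2$ not exceeding $\widehat k^{-1/2}$, $\widehat k^{-2/5}$ and $\widehat k^{-1/3}$, respectively. Put $\Omega=[0,1)^2\setminus[0,\epsilon)^2$. On each dyadic square $A\subset\Omega$ of side $b$, set $\widehat\lambda(w)=D(A)/b^2$.

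*Step 2: flags.* Fix an integer $H\ge1$. A dyadic square of side $2^j/m$ has *height* $j$. The squares in $\Omega$ of height $0$ are *cells*, and those of height $5H$ are *boxes*. For a cell $i$, let $N_i$ be the number of points $\widehat W$ of fold 2 in it, and let $\widehat\lambda_i=\int_i\widehat\lambda$. With $\Lambda=1+\max_i\widehat\lambda_i$, define
$$\theta=\{\Lambda(H+9)\}^{-1/2},\qquad R_i=(1+\theta)^{N_i}e^{-\theta\widehat\lambda_i},\qquad R_A=\prod_{A'}\frac{1+R_{A'}}2,\tag{5}$$
where the product is over the four quarters $A'$ of $A$. A box $B$ is *flagged* if $\ln R_B>2^H$. Let $\Omega_1$ be the union of the flagged boxes, and let $\Omega_0=\Omega\setminus\Omega_1$.

*Step 3: replacement.* Compute
$$\sum_{\text{fold }3}(f1_{\Omega_0})(\widehat W)+\int_{\Omega_1}f\widehat\lambda.\tag{6}$$

Let $\widehat T_n(f)$ be the sum of (6) over the three cyclic rotations of the folds, and put $\widehat\eta_n(x)=\widehat T_n(f_1)/\widehat T_n(f_0)$. If any step is undefined, the output is zero.

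The method rests on the following non-asymptotic property of (5).

**Proposition 2.1.** *Let $B$ consist of $2^{5H}\times2^{5H}$ cells, and let $\Lambda\ge1$. Suppose that $N_i=P_i+O_i$, where all the $P_i$ and $O_i$ are independent, $P_i$ is Poisson with mean $\lambda_i\le\Lambda$, and $O_i$ is binomial with parameters $d_i$ and $1/2$. Let the $\widehat\lambda_i$ be constants with $\sum_i|\widehat\lambda_i-\lambda_i|\le1$. Call a square occupied if it contains a cell with $d_i>0$, let $\nu_j$ be the number of occupied dyadic squares of height $j$ in $B$, and put*
$$d(B)=\sum_id_i,\qquad \kappa(B)=\sum_{j=0}^{5H}2^j\nu_j.$$

*(i) If $d(B)=0$, then $\Pr(B\text{ is flagged})\le\exp(1-2^H)$.*

*(ii) In all cases, $d(B)\Pr(B\text{ is not flagged})\le2^{19}\Lambda H^{-3/2}\kappa(B)$.*

For $L$-thin outliers, the numbers $\kappa(B)$ sum to at most $(5H+1)Lm$. The expected number of outliers that escape is therefore $O(Lm/\sqrt H)$, however many there are.

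**Theorem 2.1.** *Assume $(\mathcal D)$ and $(\mathcal B)$. Let $L=L_n$ and $H=H_n$ satisfy*
$$1\le L\le\ln n,\qquad \sqrt{\ln n}\le H\le\gamma\xi(\ln n)/120.\tag{7}$$
*Then, for each test function $f$ and uniformly in $\mathcal O\in\mathfrak O_n(L)$,*
$$\widehat T_n(f)-T_n(f)=O_P\big(L\sqrt{k/H}\big),\qquad \widehat\eta_n(x)-\eta_n^\circ=O_P\big(L/\sqrt{kH}\big).$$

The procedure does not use $L$. The largest $H$ allowed by (7) gives the order $L/\sqrt{k\ln n}$. The choice $H=\lceil\sqrt{\ln n}\rceil$ needs no knowledge of $\gamma$ or $\xi$, and still gives $o_P(k^{-1/2})$ for every fixed $L$.

## 3. Case of unknown margins

The ordinary ranks may be determined almost entirely by the outliers, so we replace counts by defects here too. Let $D_j(y)$ be the defect of the responses in fold 1 with $\|X-x\|\le c$ and $Y^{(j)}>y$. Define the nonincreasing function
$$\breve S_j(y)=D_j(y)/D_j(-\infty).$$

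**Lemma 3.1.** *Assume (3) and $(\mathcal B)$. There is a constant $M'$ such that, with probability tending to one uniformly in $\mathcal O\in\mathfrak O_n(\ell)$,*
$$\sup_{j,\,y,\,\|z-x\|\le c}\Big|\sqrt{\breve S_j(y)}-\sqrt{1-F_j(y|z)}\Big|\le M'\ell^3\sqrt\rho.$$

Let $\breve T_n(f)$ and $\breve\eta_n(x)$ be defined as in Section 2, with $\breve S_j$ in place of $S_j$. The functions $\breve S_j$ are recomputed at each rotation of the folds. The responses now enter only through their ranks.

**Theorem 3.1.** *Assume $(\mathcal D)$, $(\mathcal B)$ and (7). Then, for each test function $f$ and uniformly in $\mathcal O\in\mathfrak O_n(L)$,*
$$\breve T_n(f)-T_n(f)=O_P\big(L\sqrt{k/H}\big),\qquad \breve\eta_n(x)-\eta_n^\circ=O_P\big(L/\sqrt{kH}\big).$$

Model (1) is not used in this theorem. It is needed only to identify the limit of the benchmark.

**Corollary 3.1.** *Assume in addition that $L=o(\sqrt H)$, that (1) holds uniformly for $\|z-x\|\le h$, and that*
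$$\sqrt k\,\Big\{t^\tau+\sup_{\|z-x\|\le h}|\eta(z)-\eta(x)|\Big\}\to0.$$
*Then, along every sequence $\mathcal O_n\in\mathfrak O_n(L)$,*
$$\sqrt k\,\{\breve\eta_n(x)-\eta(x)\}\rightsquigarrow\mathcal N\{0,\eta^2(x)\},$$
*and $k$ may be replaced by $\breve T_n(f_0)$.*

The usual confidence interval thus keeps both its asymptotic level and its asymptotic length. This covers diagonal contamination of the kind used in [12], which is 2-thin, in any amount and with any distribution of the outlying covariates.

## 4. Lower bounds

The factor $L/\sqrt{\ln n}$ is unavoidable, even when the clean law is known.

**Theorem 4.1.** *Let $X$, $Y^{(1)}$ and $Y^{(2)}$ be independent, with responses uniform on $(0,1)$. Assume $(\mathcal B)$ and $\Pr(\|X-x\|\le c)\to0$. There are absolute constants $L_0,c_0>0$ such that, if $L_0\le L\le\sqrt{\ln n}$,*
$$\liminf_{n\to\infty}\ \inf_{\widetilde\eta}\ \sup_{\mathcal O\in\mathfrak O_n(L)}\Pr\Big(|\widetilde\eta-\eta_n^\circ|\ge\frac{c_0L}{\sqrt{k\ln n}}\Big)\ge\frac14,$$
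*where the infimum is over all estimators, possibly randomized.*

The classes $\mathfrak O_n(L)$ increase with $L$. In the setting of Theorem 4.1, the benchmark can therefore be reproduced up to $o_P(k^{-1/2})$, uniformly over $\mathfrak O_n(L)$, if and only if $L=o(\sqrt{\ln n})$. The least favourable outliers are built from sets that avoid the pattern 2413. We do not claim that the logarithmic factor is sharp for a single monotone curve.

For restrictions expressed by rank patterns we obtain a dichotomy.

**Corollary 4.1.** *Let $\mathcal P$ be a fixed set of permutations. Admit every $\mathcal O$ whose responses with $\|X-x\|\le c$ contain only permutations in $\mathcal P$.*

*(i) Suppose that $\mathcal P$ omits at least one permutation. Under $(\mathcal D)$ and $(\mathcal B)$, the estimator with $H=\lceil\sqrt{\ln n}\rceil$ satisfies $\breve\eta_n(x)-\eta_n^\circ=o_P(k^{-1/2})$ uniformly over the admitted $\mathcal O$. This estimator does not depend on $\mathcal P$.*

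*(ii) Suppose that $\mathcal P$ omits none. Given two clean laws with different values of $\eta(x)$, no estimator is consistent at both uniformly over the admitted $\mathcal O$.*

## Appendix. Proofs

We write $\lesssim$ for an inequality that holds for large $n$ up to a constant not depending on $n$, $L$, $H$ or $\mathcal O$. "With high probability" means with probability tending to one uniformly in $\mathcal O$. Two facts are used repeatedly.

First, by Bernstein's inequality, any polynomial number of binomial variables $N$ satisfy simultaneously, with high probability,
$$|N-\mathrm EN|\lesssim\sqrt{\ell\,\mathrm EN}+\ell.\tag{8}$$

Second, let $G$ be a finite family of responses whose largest $\ell$-thin subfamily has size $\mathrm{th}(G)$. For every $\ell$-thin family $G'$,
$$\#G-\mathrm{th}(G)\le\mathrm{defect}(G\cup G')\le\#G.\tag{9}$$
The left side is the defect of $G$, and the defect is monotone under inclusion. The right inequality follows by removing $G$.

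### Proof of Proposition 2.1

Let $\sigma(y)=\ln\{(1+e^y)/2\}$, so that $\ln R_A=\sum_{A'}\sigma(\ln R_{A'})$. The function $\sigma$ is increasing, convex and 1-Lipschitz, and
$$\sigma(y)\ge\max(y,0)-\ln2.\tag{10}$$
Replacing the $\widehat\lambda_i$ by the $\lambda_i$ changes $\ln R_B$ by at most $\theta\le1$. We make this replacement for the rest of the proof. A flagged box then has $\ln R_B>2^H-1$, and an unflagged box has $\ln R_B\le2^H+1$. Let $R_A^0$ be computed from the $P_i$ alone.

*Moments without outliers.* By independence, $\mathrm ER_A^0=1$ for all $A$. Markov's inequality gives (i).

Put $v_j=1/(H+8-j)$ for $0\le j\le H$, so that $v_{j+1}=v_j/(1-v_j)$ and $v_H=1/8$. We have
$$\mathrm{Var}\,R_i^0=e^{\theta^2\lambda_i}-1,\qquad 1+\mathrm{Var}\,R_A^0=\prod_{A'}\big(1+\tfrac14\mathrm{Var}\,R^0_{A'}\big).$$
Since $e^v-1\le v/(1-v)$ on $[0,1)$, induction gives $\mathrm{Var}\,R_A^0\le v_j$ for $A$ of height $j\le H$.

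*Comparison with a deterministic shift.* For $a\ge0$, put
$$\Phi_A(a)=\mathrm E\{\sigma(\ln R_A^0+a)-\sigma(\ln R_A^0)\}.$$
Define $a_i=\frac12d_i\ln(1+\theta)$ for cells, and $a_A=\sum_{A'}\Phi_{A'}(a_{A'})$ for larger squares. These numbers are nonnegative and vanish on unoccupied squares. We claim that, for every nondecreasing convex Lipschitz function $\psi$,
$$\mathrm E\psi(\ln R_A)\ge\mathrm E\psi(\ln R_A^0+a_A).\tag{11}$$

For a cell, this is Jensen's inequality applied to $O_i$. Suppose that (11) holds for a quarter $A'$ of $A$. Write $V=\ln R^0_{A'}$, $\Delta(V)=\sigma(V+a_{A'})-\sigma(V)$ and $\Phi=\mathrm E\Delta(V)$. Apply (11) to $\psi\circ\sigma$, and then use a tangent line of $\psi$:
$$\mathrm E\psi\{\sigma(\ln R_{A'})\}\ge\mathrm E\psi\{\sigma(V)+\Delta(V)\}\ge\mathrm E\psi\{\sigma(V)+\Phi\}+\mathrm{Cov}\big[\psi'_+\{\sigma(V)+\Phi\},\Delta(V)\big].$$
Both arguments of the covariance are nondecreasing functions of $V$, so it is nonnegative. The four quarters are independent, and translates of $\psi$ belong to the same class as $\psi$. Applying this inequality to each quarter in turn proves (11) for $A$.

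*Growth of the shift.* Let $A$ have height $j<H$. Write $v=v_j$, $R=R_A^0$ and $Q=R/(1+R)$, so that $\Phi_A(a)=\mathrm E\ln(1-Q+Qe^a)$. Put $Q'=Q+8vQ(1-Q)$, which lies in $(0,1)$. Concavity of the logarithm, followed by $\ln y\le y-1$, gives
$$\ln(1-Q+Qe^a)\ge Q'a-Q'\ln\frac{Q'}Q-(1-Q')\ln\frac{1-Q'}{1-Q}\ge Q'a-\frac{(Q'-Q)^2}{Q(1-Q)}\ge Q'a-16v^2.$$
Next,
$$Q-\frac12=\frac{R-1}{2(R+1)}=\frac{R-1}4-\frac{(R-1)^2}{4(R+1)}.$$
Hence $\mathrm EQ\ge1/2-v/4$ and $\mathrm E\{Q(1-Q)\}=1/4-\mathrm E(Q-1/2)^2\ge(1-v)/4$. As $v\le1/8$, it follows that $2\mathrm EQ'\ge1+3v\ge(1-v)^{-2}$. Therefore
$$\Phi_A(a)\ge\frac{v_{j+1}^2}{2v_j^2}\,a-16v_j^2.\tag{12}$$

Let $\Sigma_j=2^jv_j^{-2}\sum_Aa_A$, the sum being over squares of height $j$. Summing (12) over the occupied squares gives $\Sigma_{j+1}\ge\Sigma_j-32\cdot2^j\nu_j$. Write $d=d(B)$ and $\kappa=\kappa(B)$. Since $\ln(1+\theta)\ge\theta/2$, we have $\Sigma_0\ge H^2\theta d/4$. As $v_H^{-2}=64$, we obtain
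$$2^H\sum_{A\text{ of height }H}a_A\ge2^{-8}H^2\theta d-\frac12\sum_{j<H}2^j\nu_j.\tag{13}$$

*Conclusion.* Assume $d>0$, and put
$$\Gamma=\sum_{A\text{ occupied, of height }H}\ln R_A-3\sum_{j>H}\nu_j.$$
By (10) and $4\ln2<3$, every square $A$ of positive height satisfies
$$\ln R_A\ge\sum_{A'\text{ occupied}}\ln R_{A'}-3,\qquad \ln R_A^0\ge-3.$$
Iterating the first inequality gives $\ln R_B\ge\Gamma$. The second, combined with (11) for $\psi(y)=y$ and with (13), gives
$$\mathrm E\Gamma\ge2^{-H}(2^{-8}H^2\theta d-3\kappa).$$
The variable $\Gamma$ depends on $4^H\nu_H\le4^Hd$ independent counts and is $\theta$-Lipschitz in each. By the Efron–Stein inequality,
$$\mathrm{Var}\,\Gamma\le\theta^2(\Lambda4^Hd+d/4)\le2\theta^2\Lambda4^Hd.$$

If $H^2\theta d\le2^{11}\kappa$, then $d\le2^{11}\sqrt{10\Lambda}\,H^{-3/2}\kappa$, and (ii) holds. Otherwise, put $\mu=2^{-H-11}H^2\theta d$. Then $\mu>2^{-H}\kappa\ge2^{4H}\ge2^H+1$ and $\mathrm E\Gamma\ge5\mu$. If $B$ is not flagged, then $\Gamma\le\mu$. Chebyshev's inequality yields
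$$d\Pr(B\text{ is not flagged})\le\frac{d\,\mathrm{Var}\,\Gamma}{16\mu^2}\le2^{19}\Lambda H^{-4}2^{4H}\le2^{19}\Lambda H^{-4}\kappa.\qquad\square$$

### Proof of Theorem 2.1

Put $\delta=n^{-\xi/3}k^{-1/2}$ and $\omega=n^{-\gamma\xi/15}$. We use only three properties of $S_1$ and $S_2$: they are nonincreasing, they are determined by fold 1, and with high probability
$$\sup_{j,\,y,\,\|z-x\|\le c}\big|\sqrt{S_j(y)}-\sqrt{1-F_j(y|z)}\big|\le\sqrt t\,\delta.\tag{14}$$
For known margins the left side is at most $\sqrt\rho$, so (14) follows from $(\mathcal B)$.

Under (14), $|\widehat W-W|\le\delta$ for every clean observation with $\|X-x\|\le h$. By monotonicity, a grid for $\widehat W$ pulls back to a grid for the responses. Thus $L$-thin families of responses have $L$-thin images. It suffices to treat one rotation of the folds.

The clean points $W$ of one fold with $\|X-x\|\le h$ have intensity
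$$\lambda(w)=\frac n3\,\mathrm E\{1_{(\|X-x\|\le h)}C(t,t|X)q_{t,X}(w)\}.$$
Its integral over $[0,1)^2$ is $k/3$. By (4), on $(0,2)^2$,
$$\lambda(w)\le Mk,\qquad|\lambda(w)-\lambda(w')|\le Mk(|w-w'|/|w|)^\gamma.\tag{15}$$

*The background.* Let $A\subset[0,1)^2$ be a dyadic square of side $a\ge k^{-1/2}$. Consider the clean points of fold 1 with $\widehat W\in A$. Their number lies between the numbers of points $W$ in the two deterministic squares obtained by shrinking and enlarging $A$ by $\delta$. By (8) and (15), it differs from $\int_A\lambda$ by $O(ka\delta+a\sqrt{k\ell}+\ell)$.

Now divide $A$ into $\lceil a\sqrt k\rceil^2$ equal squares. After enlargement by $\delta$, each has bounded expected count, and so holds $O(\ell)$ of these points by (8). An $\ell$-thin subfamily meets at most $\ell\lceil a\sqrt k\rceil$ of the small squares, and therefore has size $O(\ell^2a\sqrt k)$. By (9), with high probability and simultaneously for all such $A$,
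$$\Big|D(A)-\int_A\lambda\Big|\lesssim\ell^2a\sqrt k.\tag{16}$$

Condition from now on on fold 1, including which outliers it contains, and assume (14) and (16). Then $\widehat k\sim k/3$, so $m\asymp k^{1/2}$, $b\asymp k^{-2/5}$ and $\epsilon\asymp k^{-1/3}$. By (15) and (16), almost everywhere on $\Omega$,
$$|\widehat\lambda-\lambda|\lesssim\ell^2\sqrt k/b+k(b/\epsilon)^\gamma\lesssim k\omega.\tag{17}$$
By (7),
$$2^{5H}\le n^{\gamma\xi/32}\le k^{1/32}.\tag{18}$$
In particular the boxes have side less than $b$, and they partition $\Omega$.

*Poisson approximation.* Under (14), only clean observations with $\|X-x\|\le h$ and $W\in[0,2)^2$ matter in folds 2 and 3. A clean observation has these properties with probability $p_n\le4t$. If $n'$ clean observations lie outside fold 1, the number that matter is binomial with parameters $n'$ and $p_n$. Its total variation distance from the Poisson law with mean $2np_n/3$ is at most
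$$p_n+\sqrt{p_n}\,\big|\sqrt{n'}-\sqrt{2n/3}\big|,$$
and the expectation of this bound tends to zero. We may therefore take the relevant clean observations of folds 2 and 3 to be independent Poisson processes whose points $W$ have intensity $\lambda$. The outliers outside fold 1 are assigned to folds 2 and 3 by independent fair coins.

*The flags.* Let $\lambda_i$ be the mean number of clean points $\widehat W$ of fold 2 in cell $i$. Let $d_i$ be the number of outliers of folds 2 and 3 in that cell. Shrinking and enlarging the cell by $\delta$ gives
$$\Big|\lambda_i-\int_i\lambda\Big|\lesssim k\delta/m\lesssim\omega.$$
With (17), this yields $|\widehat\lambda_i-\lambda_i|\lesssim\omega$. By (18), $4^{5H}\omega\to0$. Hence $\sum_{i\subset B}|\widehat\lambda_i-\lambda_i|\le1$ for every box $B$, and $\lambda_i\le\Lambda\lesssim1$. Proposition 2.1 thus applies to every box.

There are $O(n)$ boxes, and $n\exp(-2^H)\to0$. So, with high probability, only occupied boxes are flagged. On this event there are at most $Lm2^{-5H}$ flagged boxes. Their total perimeter is at most $4L$, and their total area is at most $L2^{5H}/m$.

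*The error.* Subtract from (6) the contribution of fold 3 to $T_n(f)$. The result is $I_1+I_2+I_3+I_4-I_5$, where, with all sums over fold 3,
$$I_1=\sum_{\rm outliers}(f1_{\Omega_0})(\widehat W),\qquad I_2=\sum_{\rm clean}\{(f1_{\Omega_0})(\widehat W)-(f1_{\Omega_0})(W)\},$$
$$I_3=\int_{\Omega_1}f(\widehat\lambda-\lambda),\qquad I_4=\int_{\Omega_1}f\lambda-\sum_{\rm clean}(f1_{\Omega_1})(W),\qquad I_5=\sum_{\rm clean}(f1_{[0,\epsilon)^2})(W).$$

Each box lies in a shell $[0,2^{-s})^2\setminus[0,2^{-s-1})^2$ with $s\ge0$ an integer, and $|f|\lesssim(1+s)^3$ on that shell. By thinness, the shell contains at most $Lm2^{-s-j}$ occupied squares of height $j\le5H$. Its boxes therefore satisfy $\sum_B\kappa(B)\le(5H+1)Lm2^{-s}$. Proposition 2.1(ii) gives
$$\mathrm E|I_1|\lesssim\sum_{s\ge0}(1+s)^3H^{-3/2}(5H+1)Lm2^{-s}\lesssim L\sqrt{k/H}.$$

For the other terms, condition also on fold 2, on the event that only occupied boxes are flagged. The clean points of fold 3 still form a Poisson process with intensity $\lambda$. On $\Omega$ we have $|f|\lesssim\ell^3$.

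The points within distance $\delta$ of the boundary of $\Omega_0\cap\mathcal R$ form a set of area $O(L\delta)$. If $W$ is outside that set, then $W$ and $\widehat W$ are both inside or both outside $\Omega_0\cap\mathcal R$. In the first case $|f(\widehat W)-f(W)|\lesssim\ell^3\delta/|W|$, because $\delta\le\epsilon/2$. Since $1/|w|$ is integrable on the unit square,
$$\mathrm E|I_2|\lesssim\ell^3Lk\delta=\ell^3L\sqrt k\,n^{-\xi/3}.$$
The term $I_4$ is centred with variance $\int_{\Omega_1}f^2\lambda$. By (15), (17), (18) and the bound on the area of $\Omega_1$,
$$|I_3|\lesssim\ell^3L\sqrt k\,n^{-\gamma\xi/30},\qquad \mathrm EI_4^2\lesssim\ell^6Lk^{17/32},\qquad \mathrm E|I_5|\lesssim\ell^3k\epsilon^2\lesssim\ell^3k^{1/3}.$$
Thus $I_2,\dots,I_5$ are all $o_P(L\sqrt{k/H})$, which proves the first assertion.

Finally, $T_n(f_0)$ is binomial with mean $k$, and $\mathrm ET_n(f_1)\lesssim k$ by (15). Since $L\sqrt{k/H}=o(k)$, taking ratios proves the second assertion. $\square$

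### Proof of Lemma 3.1

By symmetry, take $j=1$. Consider the clean observations of fold 1 with $\|X-x\|\le c$, and put $V^{(i)}=1-F_i(Y^{(i)}|x)$ for $i=1,2$. Then $|V^{(i)}-U^{(i)}|\le\rho$. Note also that $n_c\rho\ge1$ and $n^{-1}\le\rho\le n^{-2\xi}$.

For $s=1,\dots,\lceil\rho^{-1/2}\rceil$, let $G_s$ consist of the responses with $V^{(1)}\le s^2\rho$, and let $G_0$ be empty. All the counts below are polynomially many, so (8) applies to them simultaneously. In particular,
$$\big|\#G_s-\tfrac13n_c\min(s^2\rho,1)\big|\lesssim\ell s\,n_c\rho.\tag{19}$$

We next bound $\mathrm{th}(G_s)$. The number of observations with $V^{(2)}\notin[2s\rho,1-2s\rho]$ is $O(\ell s\,n_c\rho)$. For the others we use a grid. Divide $[0,s^2\rho]$ into $s$ columns of width $s\rho$. Divide $[2s\rho,1/2]$ into rows at the points $2s\rho(1+1/s)^i$, and divide $[1/2,1-2s\rho]$ symmetrically. There are $O(s\ell)$ rows.

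Consider a row in the lower half with lower endpoint $v$. After enlargement by $\rho$, it has length at most $2v/s$ and lies in $[v/2,3/4]$, where $\varphi\le8M/v$ by (3). An enlarged column has width at most $3s\rho$. The expected count in a rectangle of this row is therefore at most
$$\frac{n_c}3\cdot3s\rho\cdot\frac{2v}s\cdot\frac{8M}v=16Mn_c\rho.$$
The same bound holds in the upper half. By (8), each rectangle holds $O(\ell n_c\rho)$ observations. An $\ell$-thin family meets $O(s\ell^2)$ rectangles, so
$$\mathrm{th}(G_s)\lesssim\ell^3s\,n_c\rho.\tag{20}$$

For $y\in[-\infty,\infty)$, put $u=1-F_1(y|x)$ and $s=\max(1,\lceil\sqrt{u/\rho}\,\rceil)$. The family of clean responses with $Y^{(1)}>y$ contains $G_{s-1}$ and is contained in $G_s$. By (9), (19) and (20),
$$|D_1(y)-n_cu/3|\lesssim\ell^3n_c(\sqrt{u\rho}+\rho).$$
In particular, $D_1(-\infty)=\frac13n_c\{1+O(\ell^3\sqrt\rho)\}$. Hence
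$$|\breve S_1(y)-u|\lesssim\ell^3(\sqrt{u\rho}+\rho).$$
If $u\ge\rho$, dividing by $\sqrt u$ gives $|\breve S_1(y)^{1/2}-u^{1/2}|\lesssim\ell^3\sqrt\rho$. If $u<\rho$, both square roots are $O(\ell^{3/2}\sqrt\rho)$. Replacing $x$ by $z$ changes $u^{1/2}$ by at most $\sqrt\rho$. $\square$

### Proof of Theorem 3.1

The functions $\breve S_j$ are nonincreasing and determined by fold 1. By $(\mathcal B)$,
$$\ell^3\sqrt{\rho/t}\le\ell^3n^{-\xi/2}k^{-1/2}=o(\delta).$$
Lemma 3.1 therefore gives (14), and the proof of Theorem 2.1 applies. $\square$

### Proof of Corollary 3.1

Given $X=z$ and $|W|<1$, the variable $\ln|W|^{-2}$ has survival function $e^{-y/\eta(z)}\{1+O(t^\tau)\}$, uniformly in $y\ge0$ and $\|z-x\|\le h$. Thus, given $T_n(f_0)$, the estimator $\eta_n^\circ$ is an average of $T_n(f_0)$ independent and identically distributed variables. These have mean $\eta(x)+o(k^{-1/2})$, variance $\eta^2(x)+o(1)$ and bounded third moment.

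Since $T_n(f_0)/k\to1$ in probability, the Berry–Esseen theorem gives the stated limit for $\eta_n^\circ$. Theorem 3.1 transfers it to $\breve\eta_n(x)$, and also gives $\breve T_n(f_0)/k\to1$ in probability. $\square$

### Proof of Theorem 4.1

We compare two random contaminations, both independent of the clean sample. We work with $U^{(j)}=1-Y^{(j)}$, which does not affect thinness.

*Reduction to a Poisson process.* In both contaminations, add a Poisson number, with mean $n^3$, of draws from the clean law conditioned on $\|X-x\|>c$. These do not affect membership of $\mathfrak O_n(L)$. Shifting this Poisson variable by an integer at most $n$ changes its law by $O(n^{-1/2})$ in total variation. Moreover, $\Pr(\|X-x\|\le c)\to0$. Up to a total variation error $o(1)$, the clean observations with $\|X-x\|\le c$ therefore form a Poisson process, independent of everything observed outside that ball.

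*Construction.* The first contamination has no further outliers. For the second, put
$$L_0=2L_{2413},\qquad r=\lfloor L/L_0\rfloor,\qquad J=\lceil\log_2n\rceil,$$
so that $1\le r^2\le J$. Divide $(3t/4,t)^2$ into $r\times r$ equal blocks. In each block, retain one of the two pairs of diagonally opposite quarters, chosen by a fair coin. Repeat independently within each retained square, for $J$ rounds in all.

For each smallest square, the expected number of clean observations with $\|X-x\|\le h$ is $\lambda_0=k/(16r^24^J)$. In each retained smallest square, add a Poisson number of outliers with mean $\mu=\sqrt{\lambda_0/(4J)}$, distributed like those clean observations. The total number $N^*$ of these outliers is Poisson with mean
$$\bar\mu=r^22^J\mu=\frac r8\sqrt{k/J}.$$
We have $\bar\mu\to\infty$ and $\bar\mu=o(k)$.

*Thinness.* The probability that some smallest square receives two outliers is at most $r^22^J\mu^2=k2^{-J}/(64J)\to0$. Suppose that none does, and take four outliers from blocks on one increasing diagonal of the block array. At the first stage at which they are separated, they split into two nonempty groups. One group lies entirely to the left of the other, and either entirely above it or entirely below it. The pattern 2413 has no such split.

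Each of the $2r-1$ diagonals therefore carries a set that avoids 2413. By (2), the union of these sets is $L$-thin.

*Indistinguishability.* In the Poisson model, a retained smallest square containing $N$ observations with $\|X-x\|\le h$ has likelihood ratio $(1+\mu/\lambda_0)^Ne^{-\mu}$. Under the first contamination, this ratio has mean 1 and variance
$$e^{1/(4J)}-1\le1/(4J-1).$$
The ratio for a larger square is $(R_1R_3+R_2R_4)/2$, where $R_1,\dots,R_4$ are the independent ratios of its quarters in cyclic order. The variance thus evolves by $v\mapsto v+v^2/2\le v/(1-v)$. After $J$ rounds it is at most $1/(3J-1)\le1/(2J)$.

The product over the $r^2$ blocks has variance at most $e^{1/2}-1$. Consequently, the laws $\mathbb P_0$ and $\mathbb P_1$ of the data under the two contaminations have total variation distance at most $\frac12(e^{1/2}-1)^{1/2}+o(1)$. This is below $0.41$ for large $n$.

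*Separation.* Let $\bar\eta$ be the Hill estimator computed from all the observations with the true margins. Under the first contamination, $\bar\eta=\eta_n^\circ$. Under the second, each of the $N^*$ outliers contributes at most $\ln(4/3)$ to the numerator, so
$$\eta_n^\circ-\bar\eta\ge\frac{N^*}{T_n(f_0)+N^*}\Big(\eta_n^\circ-\ln\frac43\Big).$$
Here $\eta_n^\circ\to1/2$ in probability, and $1/2-\ln(4/3)>1/5$. With probability tending to one, the right side is therefore at least $\Delta_n=\bar\mu/(5k)$.

Given an estimator $\widetilde\eta$, let $\mathcal E$ be the event $|\widetilde\eta-\bar\eta|<\Delta_n/2$. For large $n$,
$$\mathbb P_0(\mathcal E^c)+\mathbb P_1(\mathcal E)\ge0.59.$$
Under one of the two contaminations, it follows that $|\widetilde\eta-\eta_n^\circ|\ge\Delta_n/2$ with probability at least $0.29-o(1)$. The $o(1)$ term does not depend on $\widetilde\eta$.

The outliers are independent of the clean sample and belong to $\mathfrak O_n(L)$ with probability tending to one. Hence, for large $n$, some fixed $\mathcal O\in\mathfrak O_n(L)$ gives probability at least $1/4$. Finally, $\Delta_n/2=r/(80\sqrt{kJ})\ge c_0L/\sqrt{k\ln n}$ for an absolute constant $c_0>0$. $\square$

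### Proof of Corollary 4.1

Part (i) follows from (2) and Theorem 3.1. For (ii), let $P$ and $P'$ be the two clean laws. A clean sample from $P$ with $n$ outliers from $P'$ has the same distribution as a clean sample from $P'$ with $n$ outliers from $P$. In one of these two cases, any estimator errs by at least half the difference of the two coefficients with probability at least $1/2$. $\square$
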